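# THE COST OF CERTIFYING THE EUCLIDEAN-NORM ERROR IN SYMMETRIC LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gauss–Radau error bounds for symmetric $Ax_\star=b$ need a lower bound $\lambda_{\rm est}$ on the moduli of the eigenvalues. We determine what this information is worth. We count the products with $A$ that any algorithm needs to guarantee relative Euclidean error $\epsilon$, if the guarantee may fail with a fixed probability $\delta\in(0,1/10]$ on each nonsingular matrix consistent with $\lambda_{\rm est}$. We assume exact arithmetic, large order $n$, and $\exp(-n^c)\le\epsilon\le n^{-1/2}$ for a small constant $c$. On matrices with spectrum in a fixed finite union of intervals in $[-1,1]\setminus\{0\}$, with convergence factor $\rho$, the optimal count is $\log_{1/\rho}Y+O(\log\log Y)$, where $Y$ is the median of $1/\epsilon$, $\sqrt n/\lambda_{\rm est}$, and $n^{1/4}/\epsilon$. Thus a very crude $\lambda_{\rm est}$ can be as good as an exact one, and having none costs the fourth root of the dimension. For algorithms that never fail, and $\lambda_{\rm est}\ge\exp(-n^c)$, the law holds with $Y=1/(\epsilon\lambda_{\rm est})$. For positive definite $A$ we also obtain probabilistic error bounds for SYMMLQ and CG in constant time per iteration. They apply once the residual is below a threshold proportional to $\lambda_{\rm est}$, and are then within a factor of three of the SYMMLQ error.

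**Key words.** symmetric linear equations, Krylov subspace method, SYMMLQ, MINRES, CG, error bounds, matrix–vector complexity

**AMS subject classifications.** 65F10, 65Y20, 68W20

## 1. Introduction

An iterative method for $Ax=b$, with $A\in\mathbb R^{n\times n}$ symmetric and available through products $Av$, has two tasks. It must approach the solution $x_\star$, and it must recognize when it is close. The first is well understood for CG (Hestenes and Stiefel, 1952) and for SYMMLQ and MINRES (Paige and Saunders, 1975). The second is harder, because an undetected eigenvalue near zero can hide a large error behind a small residual.

Estrin, Orban, and Saunders (2019) bound the Euclidean errors of SYMMLQ and CG for positive definite $A$, given an underestimate $\lambda_{\rm est}$ of the smallest eigenvalue $\lambda_{\min}$. In their experiments the SYMMLQ bound exceeds the error by roughly $\lambda_{\min}/\lambda_{\rm est}$. They leave open whether $\lambda_{\rm est}$ can be improved during the iteration, and what to do when there is none.

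Here we answer these questions for definite and indefinite systems, with matching upper and lower bounds for large $n$ and tolerances $\epsilon\le n^{-1/2}$. Up to logarithmic factors, an algorithm that is always right must pay the observed factor, whether or not it is a Krylov method. If a small probability of failure is allowed, a random starting point removes the factor as long as $\lambda_{\rm est}/\lambda_{\min}$ is at least of order $\epsilon\sqrt n$. Without any estimate, certifying accuracy $\epsilon$ costs as much as reaching accuracy $\epsilon n^{-1/4}$ without a certificate.

In section 2 we state the main theorem. Section 3 gives the algorithms, and section 4 proves that no algorithm does better. In section 5 we combine the two and discuss the choice of $\lambda_{\rm est}$. Section 6 compares the results with previous work. All computations are assumed exact.

**1.1. Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathcal N$ for a Gaussian law. For a scalar, vector, or matrix polynomial, $\|p\|_E=\max_{\lambda\in E}\|p(\lambda)\|$. An eigenvalue of $A$ of least modulus is denoted by $\lambda_\star$, and $u$ is a corresponding unit eigenvector. We set $1/0=\infty$.

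## 2. Overview of the problem

Fix $\lambda_{\rm est}\ge0$. A system $(A,b)$ is *admissible* if $b\ne0$, $A$ is symmetric and nonsingular, and $|\lambda_\star|\ge\lambda_{\rm est}$. The value $\lambda_{\rm est}=0$ means that no estimate is available.

A *solver* is any measurable randomized procedure that receives $b$, requests products $Az$ for adaptively chosen $z$, and may stop and return a vector $x$. It is *$\delta$-reliable* if, for every admissible system,

$$\Pr\{\text{it stops and }\|x_\star-x\|>\epsilon\|x_\star\|\}\le\delta .$$

We measure cost on the matrices with spectrum in a compact set $E\subset[-1,1]\setminus\{0\}$. Let $k_\delta$ be the least $k$ for which some $\delta$-reliable solver stops within $k$ products, with probability at least $3/4$, on every system with spectrum in $E$. A solver may be tuned to $E$, but it must be reliable on all admissible systems.

Let $E$ have positive capacity, let $g_E$ be its Green's function with pole at infinity, and put

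$$\kappa=1/\operatorname{dist}(0,E),\qquad \rho=e^{-g_E(0)} .$$

For example, $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ if $E=[1/\kappa,1]$, and $\rho^2=(\kappa-1)/(\kappa+1)$ if $E=[-1,-1/\kappa]\cup[1/\kappa,1]$.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $E\subset[-1,1]\setminus\{0\}$ be a finite union of nondegenerate closed intervals. Let $0\le\delta\le1/10$, $n\ge n_0(E,\delta)$, $0\le\lambda_{\rm est}\le1/\kappa$, and $\exp(-n^c)\le\epsilon\le n^{-1/2}$. If $\delta=0$, assume also $\lambda_{\rm est}\ge\exp(-n^c)$. Then*

$$k_\delta=\frac{\ln Y}{\ln(1/\rho)}+O(\ln\ln Y),\tag{1}$$

*where the implied constant depends only on $E$ and $\delta$, and*

$$Y=\operatorname{median}\left\{\frac1\epsilon,\ \frac{\sqrt n}{\lambda_{\rm est}},\ \frac{n^{1/4}}{\epsilon}\right\}\ \text{ if }\delta>0,\qquad Y=\frac1{\epsilon\lambda_{\rm est}}\ \text{ if }\delta=0 .$$

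*The count is attained by solvers that do not know $E$, except possibly when $\delta>0$, $Y=n^{1/4}/\epsilon$, and $\epsilon>1/n$.*

We use two facts about polynomials. First, for $\deg p\le j$ and $z\in\mathbb C$,

$$|p(z)|\le\rho^{-j}(1+\kappa|z|)^j\|p\|_E .\tag{2}$$

This is the Bernstein–Walsh inequality $|p(z)|\le e^{jg_E(z)}\|p\|_E$, combined with the fact that $g_E(z)-g_E(0)$ is the average of $\ln|1-z/t|$ over the equilibrium measure of $E$.

Second, if $E$ is as in Theorem 1, then Christiansen, Simon, and Zinchenko (2023, (1.8)) give a constant $C_E$ such that

$$\min\{\|p\|_E:\deg p\le j,\ p(0)=1\}\le C_E\rho^j\quad\text{for all }j.\tag{3}$$

## 3. Upper bounds on the error from a random starting point

In this section $E$ is as in Theorem 1, $\delta\in(0,1/10]$ is fixed, and implied constants depend on $E$ and $\delta$. Statements about cost assume that $n$ is large. We say that a solver *attains* $Y$ if, on every system with spectrum in $E$, it stops with probability at least $3/4$ within the number of products on the right of (1).

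**3.1. The MINRES iterates.** Since $\|b\|^2=(Ab)^Tx_\star$, one product gives the lower bound

$$\psi:=\|b\|^2/\|Ab\|\le\|x_\star\|$$

of Auchmuty (1992). We start from

$$x_0=\sigma\xi,\qquad \sigma=\psi/\sqrt n,\qquad \xi\sim\mathcal N(0,I).\tag{4}$$

Let $r_0=b-Ax_0$ and $\mathcal K_j=\operatorname{span}\{r_0,\dots,A^{j-1}r_0\}$. The MINRES iterate $x_j$ has residual $r_j=p_j(A)r_0\perp A\mathcal K_j$, where $\deg p_j\le j$ and $p_j(0)=1$. Write $\phi_j=\|r_j\|$. Let $\ell$ be the first index with $\phi_\ell=0$, and set $p_j=p_\ell$ for $j>\ell$. Define

$$S_j=\sum_{p_j(\mu)=0}|\mu|^{-1},$$

counting zeros with multiplicity.

**Lemma 2.** *The zeros of $p_j$ are real, and are positive if $A$ is positive definite. Moreover $S_j\le j\|A^{-1}\|$. If $p_j(\lambda_\star)\le1/2$, then $\|A^{-1}\|\le2S_j$.*

*Proof.* Write $p_j=(1-\lambda/\mu)q$ and $y=q(A)r_0\ne0$. Orthogonality gives $(Ay)^*(y-Ay/\mu)=0$, so

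$$1/\mu=(Ay)^*A^{-1}(Ay)/\|Ay\|^2 .$$

This proves the claims about the zeros and shows that $|\mu|\ge|\lambda_\star|$. Hence $S_j\le j\|A^{-1}\|$ and

$$p_j(\lambda_\star)\ge\prod_\mu\bigl(1-|\lambda_\star/\mu|\bigr)\ge1-|\lambda_\star|S_j ,$$

which gives the last claim. ∎

If the spectrum lies in $E$, then $\|b\|\le\psi\le\kappa\|b\|$. On the event $\|\xi\|\le2\sqrt n$, whose probability tends to one, (3) gives

$$\phi_j\le3C_E\rho^j\psi,\qquad S_j\le j\kappa .\tag{5}$$

**3.2. Upper bounds from a crude $\lambda_{\rm est}$.** In the next theorem, $\lambda_{\rm est}$ determines when the bound becomes valid but does not enter its value. We denote the SYMMLQ and CG iterates started from (4) by $x_j^L$ and $x_j^C$. Thus $x_{j+1}^L$ minimizes the error over $x_0+A\mathcal K_j$.

**Theorem 3.** *Let $(A,b)$ be admissible. With probability at least $1-\delta$, the following holds for all $j$ such that*

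$$\phi_j\le\tfrac12\delta\sigma\lambda_{\rm est}.\tag{6}$$

*We have $\|A^{-1}\|\le2S_j$ and $\|x_\star-x_j\|\le2S_j\phi_j$. If $A$ is positive definite and $1\le j<\ell$, then also*

$$S_j\phi_j\le\|x_\star-x_{j+1}^L\|\le3S_j\phi_j,\qquad \|x_\star-x_{j+1}^C\|\le3S_j\phi_j .$$

*Proof.* The variable $u^T\xi$ is standard Gaussian, so $|u^T(x_\star-x_0)|\ge\delta\sigma$ with probability at least $1-\delta$. On this event, for every $j$,

$$\phi_j\ge|u^Tr_j|\ge|p_j(\lambda_\star)|\,|\lambda_\star|\,\delta\sigma .$$

Thus (6) forces $|p_j(\lambda_\star)|\le1/2$, and Lemma 2 gives the first two bounds.

Let $A$ be positive definite and let $\Pi$ be the orthogonal projector onto $(A\mathcal K_j)^\perp$. Then $\Pi r_0=r_j$. Since $-p_j'(0)=S_j$, we have $x_j-x_0\in S_jr_0+A\mathcal K_j$. Therefore

$$x_\star-x_{j+1}^L=\Pi(x_\star-x_0)=\Pi A^{-1}r_j+S_jr_j .$$

The triangle inequality gives the upper bound. The inner product with $r_j$ is $r_j^TA^{-1}r_j+S_j\phi_j^2\ge S_j\phi_j^2$, which gives the lower bound. Finally, $\|x_\star-x_{j+1}^C\|\le\|x_\star-x_{j+1}^L\|$ by Estrin et al. (2019, Theorem 6). ∎

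For positive definite $A$, updating $S_j$ takes $O(1)$ operations. Let $T_j$ be the Lanczos matrix, with diagonal $\alpha_i$ and subdiagonal $\beta_i$, and put $s_j=\phi_j/\phi_{j-1}$. The standard relation $p_j=s_j^2p_{j-1}+(1-s_j^2)p_j^C$ with the CG residual polynomial, differentiated at zero, gives

$$S_j=s_j^2S_{j-1}+(1-s_j^2)\operatorname{tr}T_j^{-1}.$$

Differentiating $\ln\det(T_j+tI)$ gives $\operatorname{tr}T_j^{-1}=\sum_{i\le j}\dot\pi_i/\pi_i$, where $\pi_1=\alpha_1$, $\dot\pi_1=1$, and

$$\pi_i=\alpha_i-\beta_i^2/\pi_{i-1},\qquad \dot\pi_i=1+\beta_i^2\dot\pi_{i-1}/\pi_{i-1}^2 .$$

**Corollary 4.** *Let $\lambda_{\rm est}>0$. MINRES started from (4), and stopped when (6) holds and $2S_j\phi_j\le\epsilon\psi$, is $\delta$-reliable. For $\lambda_{\rm est}\le1/\kappa$ it attains $Y=\max\{1/\epsilon,\sqrt n/\lambda_{\rm est}\}$.*

*Proof.* Reliability follows from Theorem 3 and $\psi\le\|x_\star\|$. By (5), both tests hold once $j\rho^j$ is a sufficiently small constant multiple of $1/Y$. ∎

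**3.3. Upper bounds without $\lambda_{\rm est}$.** Let $p(0)=1$ and $\eta\sim\mathcal N(0,I)$. An eigenvalue near zero contributes about $1$ to $\eta^Tp(A)\eta$. The eigenvalues in $E$ contribute a mean that can be as large as $n\|p\|_E$, but their fluctuation is only $O(\sqrt n\|p\|_E)$. If the mean is known, it therefore suffices to have $\|p\|_E\approx n^{-1/2}$. The quadratic form takes only half as many products as the degree of $p$, which explains the fourth root. Algorithm 1 obtains the mean from the solve at no extra cost.

> **Algorithm 1.** MINRES with an error certificate and no eigenvalue estimate.
>
> 1. Run MINRES from (4). Let $i$ and $j$ be the first indices with $\phi_i\le\|b\|/(\sqrt n\ln^3n)$ and $\phi_j\le\epsilon\|b\|/\ln^2n$, respectively.
> 2. Set $t=\xi^T(x_i-x_j)/\sigma$.
> 3. Draw an independent $\eta\sim\mathcal N(0,I)$ and compute $\eta^Tp_i(A)\eta$ with $\lceil i/2\rceil$ products.
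> 4. If $|\eta^Tp_i(A)\eta-t|\le\delta^2/4$ and $2S_i\phi_j\le\epsilon\psi$, return $x_j$. Otherwise solve the system exactly.

**Theorem 5.** *Algorithm 1 is $\delta$-reliable for $\lambda_{\rm est}=0$. If $\epsilon\le1/n$, it attains $Y=n^{1/4}/\epsilon$.*

*Proof.* Condition on $\xi$. If $p_i(\lambda_\star)\le1/2$, Lemma 2 shows that the second test guarantees the required accuracy. Otherwise, condition also on the part of $\eta$ orthogonal to $u$. The first test then confines $(u^T\eta)^2$ to an interval of length at most $\delta^2$, which has probability at most $\delta$. This proves reliability.

Now let the spectrum lie in $E$. On the event $\|\xi\|\le2\sqrt n$, (5) gives

$$i\le\log_{1/\rho}\sqrt n+O(\ln\ln n),\qquad j\le\log_{1/\rho}(1/\epsilon)+O(\ln\ln n).$$

Also $i\le j$. The $2+j+\lceil i/2\rceil$ products in steps 1–3 are thus within the claimed count, and the second test holds for large $n$. It remains to check the first test.

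The polynomial $p_i$ depends on $\xi$, so we use estimates that are uniform over all polynomials of degree at most $K$, where $K=O(\ln n)$ is a deterministic bound for $i$ on this event. Work in an eigenbasis of $A$. Let $\mathcal V\subset\mathbb R^n$ be the space of diagonals of the matrices $p(A)$ with $\deg p\le K$. Let $l_1,\dots,l_n$ be the diagonal entries of the orthogonal projector onto $\mathcal V$. Then $\sum_a l_a\le K+1$, and $v_a^2\le l_a\|v\|^2$ for $v\in\mathcal V$.

Put $z=\xi-x_\star/\sigma$ and $h=1/(100(K+1))$. Since $\Pr\{|z_a|\le h\}\le h$, Markov's inequality shows that $\sum_{|z_a|\le h}l_a\le1/2$ with probability at least $0.98$. In that case $\sum_a v_a^2z_a^2\ge h^2\|v\|^2/2$ for all $v\in\mathcal V$. Because

$$\|p_i(A)z\|=\|x_\star-x_i\|/\sigma\le\kappa/\ln^3n,$$

we obtain $\|p_i(A)\|_F=O(\ln^{-2}n)$.

Each of the following has mean at most $2(K+1)$, and so is at most $100(K+1)$ with probability at least $0.98$:

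- the squared norm of the projection of $(\xi_a^2-1)_a$ onto $\mathcal V$;
- the sum $\sum_a l_a\xi_a^2$;
- the squared norm of the projection of $\xi$ onto $\operatorname{span}\{x_\star,\dots,A^Kx_\star\}$.

The first bound gives $\xi^Tp_i(A)\xi=\operatorname{tr}p_i(A)+O(\ln^{-3/2}n)$. The second gives $\|p_i(A)\xi\|=O(\ln^{-3/2}n)$, and hence the same estimate for $\|p_i(A)x_\star\|/\sigma$. The third then gives $\xi^Tp_i(A)x_\star/\sigma=O(1/\ln n)$. Now

$$t=\xi^Tp_i(A)\xi-\xi^Tp_i(A)x_\star/\sigma+\xi^T(x_\star-x_j)/\sigma ,$$

and the last term has modulus at most $2\kappa n\epsilon/\ln^2n$. Thus $t=\operatorname{tr}p_i(A)+o(1)$.

Given $\xi$, the variable $\eta^Tp_i(A)\eta$ has mean $\operatorname{tr}p_i(A)$ and variance $2\|p_i(A)\|_F^2=o(1)$. The first test therefore holds with probability at least $0.92-o(1)$. ∎

**3.4. Larger tolerances.** A solver tuned to $E$ covers the rest of the range of $\epsilon$. It compares $\|x\|^2$ with a second estimate of $\|x_\star\|^2$.

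**Proposition 6.** *If $1/n<\epsilon\le n^{-1/2}$ and $n$ is large, there is a solver, depending on $E$, that is $\delta$-reliable for $\lambda_{\rm est}=0$ and attains $Y=n^{1/4}/\epsilon$.*

*Proof.* Scale so that $\|b\|=1$, and put $s=n^{1/4}\ln n$. Let $K=O(\ln n)$ be the least integer with $C_E\rho^K\le\epsilon/(s\ln^2n)$, and take $p$ of degree at most $K$ from (3). By (2), $|p|\le eC_E$ on $|z|\le1/(\kappa K)$. Hence $|p-1|\le1/2$ on a disc $|z|\le c_E/K$.

Let $h$ be the polynomial of degree at most two that interpolates $1/p$ at $0,0,1/s$. Cauchy's estimates give $\|h\|_E=O(K^2)$. The function

$$q(\lambda)=\frac{1-p(\lambda)h(\lambda)}{\lambda^2(1-s\lambda)}$$

is a polynomial of degree less than $K$.

Start from $x_0=s(b+\xi/\sqrt n)$, with $\xi\sim\mathcal N(0,I)$. With $K+2$ products, compute $\psi$, the vector $x=x_\star+p(A)(x_0-x_\star)$, its residual $p(A)r_0$, and $t=b^Tq(A)r_0$. Return $x$ if

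$$\bigl|\|x\|^2-t\bigr|\le\frac{\delta^2s^2}{64n}\quad\text{and}\quad\|b-Ax\|\le\frac{c_E\epsilon\psi}{K},$$

and otherwise solve exactly.

If $|\lambda_\star|\ge c_E/K$, the second test guarantees accuracy. If not, $\|x\|^2-t$ is a quadratic in $u^T\xi$ with leading coefficient at least $s^2/(4n)$. A monic quadratic has modulus at most $a$ on a set of length at most $4\sqrt a$. The first test therefore holds with probability at most $\delta$.

If the spectrum lies in $E$ and $\|\xi\|\le2\sqrt n$, then $\|x-x_\star\|=O(\epsilon/\ln^2n)$, so the second test holds. Moreover

$$t=x_\star^T\bigl(I-p(A)h(A)\bigr)x_\star-n^{-1/2}\xi^T\bigl(sAq(A)\bigr)b,$$

with $\|ph\|_E=O(\epsilon)$ and $\|s\lambda q\|_E=O(1)$. With probability at least $0.9$ we thus have $\|x\|^2-t=O(n^{-1/2})$, and the first test holds for large $n$. ∎

## 4. Lower bounds on the number of products

The lower bound is nonasymptotic and holds for more general sets and tolerances.

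**Theorem 7.** *There is an absolute constant $C$ with the following property. Let $E\subset[-1,1]\setminus\{0\}$ be compact with positive capacity, and let $0<\epsilon\le1/4$, $0\le\delta\le1/10$, and $0\le\lambda_{\rm est}\le1/\kappa$. Let $k\ge k_\delta$ and $M=(k+2)\kappa$, and assume $n\ge M^C$. Then*

$$M^C\rho^{-k-1}\ge\max\left\{\frac1\epsilon,\ \min\left\{\frac1{\epsilon\lambda_{\rm est}},\frac{\sqrt n}{\lambda_{\rm est}},\frac{n^{1/4}}\epsilon\right\}\right\}.\tag{7}$$

*If $\delta=0$, then also*

$$M^C\rho^{-k-1}\ge1/(\epsilon\lambda_{\rm est}).\tag{8}$$

*If $E\subset(0,1]$, both bounds remain true when reliability is required only for positive definite matrices.*

The proof plants one eigenvalue at $\tau:=\lambda_{\rm est}$. We show that a solver that has reached accuracy $\epsilon$ on $E$ has too few products left to notice it. We may assume $\tau>0$, since the case $\lambda_{\rm est}=0$ follows by letting $\tau\to0$.

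Throughout this section $d=k+1$ and $Z=\rho^{-d}$. We write $X\lesssim X'$ if $X\le M^{C'}X'$ for an absolute constant $C'$. Since $M\ge2$, this absorbs absolute factors.

Let $\mathcal I=[-1/(\kappa d),1/(\kappa d)]$. By (2) and Markov's inequality for derivatives of polynomials,

$$\|p\|_{\mathcal I}+\|p'\|_{\mathcal I}+\|p''\|_{\mathcal I}\lesssim Z^j\|p\|_E\qquad(\deg p\le jd,\ j\le3).\tag{9}$$

**4.1. Reduction to polynomials.** Let $\Lambda$ be diagonal, let $\xi_0\ne0$ be fixed, and let $\xi_1,\dots,\xi_d$ be independent standard Gaussian vectors. For a vector polynomial $f=(f_0,\dots,f_d)^T$, put

$$[f]=\sum_{a=0}^df_a(\Lambda)\xi_a,\qquad\langle f,h\rangle=[f]^T[h].$$

Let $\mathcal F_0$ be the space of constant vectors, with standard basis $e_0,\dots,e_d$. A *strategy* chooses $f^{(j)}\in\mathcal F_{j-1}$ for $j=1,\dots,d$, and sets

$$\mathcal F_j=\mathcal F_{j-1}+\operatorname{span}\{\lambda f^{(j)}\}.$$

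Each choice depends only on private randomness and on the form $\langle\cdot,\cdot\rangle$ restricted to $\mathcal F_{j-1}$. With its last choice, the strategy declares whether it *stops*.

The next lemma is a form of the simulation argument of Chewi et al. (2024). We keep the spaces $\mathcal F_j$ and do not enlarge them to block Krylov spaces.

**Lemma 8.** *Let $n>2d$, let $U$ be a Haar orthogonal matrix, and let $(A,b)=(U\Lambda U^T,U\xi_0)$. Every solver can be coupled with a strategy that does not depend on $(\Lambda,\xi_0)$, so that the strategy stops exactly when the solver stops within $k$ products, and then $x=U[f^{(d)}]$.*

*Proof.* Truncate or pad the run so that it has exactly $k$ queries $z_1,\dots,z_k$. Let $z_d$ be the output, or zero if there is none. The strategy simulates the solver and reveals $U$ gradually.

At each stage, $U$ is known on a subspace $\mathcal S$ spanned by vectors $[f]$, with $f$ in the current polynomial space. The strategy stores these $f$ and the images $U[f]$. Conditionally, $U$ is uniform among the orthogonal extensions of this map. Let $P$ and $P'$ be the orthogonal projectors onto $\mathcal S$ and $U\mathcal S$.

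To reveal $Uw$, where $w=[h]$ and $h$ is in the current space, set

$$Uw=UPw+\|w-Pw\|\,y,$$

where $y$ is a private uniform unit vector in $(U\mathcal S)^\perp$. To reveal $U^Tz_j$, set

$$U^Tz_j=U^TP'z_j+\|z_j-P'z_j\|\,\frac{\xi_j-P\xi_j}{\|\xi_j-P\xi_j\|}.$$

Both have the correct conditional law, the second because $\xi_j$ has not been used before. All coefficients are determined by the stored data and the available inner products. In particular, $U^Tz_j=[f^{(j)}]$ for a known $f^{(j)}\in\mathcal F_{j-1}$.

The simulation begins by revealing $b=U[e_0]$, and it answers query $j$ by revealing $Az_j=U[\lambda f^{(j)}]$. The dimension of $\mathcal S$ never exceeds $2d$. ∎

Define the residual polynomial $R=e_0-\lambda f^{(d)}$. Then

$$R\in\mathcal F_d,\qquad R(0)=e_0,\qquad b-Ax=U[R].\tag{10}$$

One might expect a $2\times2$ determinant formed from $\mathcal F_j$ to have degree $2j$. The next lemma shows otherwise. It is an instance of the bound on minors by the McMillan degree in systems theory (Kailath, 1980).

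**Lemma 9.** *If $f,h\in\mathcal F_j$, then every $f_a$ and every $f_ah_b-f_bh_a$ has degree at most $j$.*

*Proof.* Write $f=\tilde f+\alpha\lambda v$ and $h=\tilde h+\beta\lambda v$, where $v=f^{(j)}$ and $\tilde f,\tilde h\in\mathcal F_{j-1}$. Since $v\wedge v=0$,

$$f\wedge h=\tilde f\wedge\tilde h+\lambda\bigl(\beta\,\tilde f\wedge v+\alpha\,v\wedge\tilde h\bigr).$$

Both claims follow by induction. ∎

**4.2. The effect of a small eigenvalue.** Let $\mathcal T$ be the real span of the matrix polynomials $ff^T$, $f\in\mathcal F_d$. Every observation $\langle f,h\rangle$ corresponds to the element $(fh^T+hf^T)/2$ of $\mathcal T$. For $\Phi\in\mathcal T$, let $G$ be the block obtained by deleting row and column $0$. Put

$$\theta=\max\left\{\epsilon\tau Z,\ \frac{\tau Z}{\sqrt n},\ \frac{\epsilon Z}{n^{1/4}}\right\}.$$

The following estimate is the main step. A small residual polynomial in $\mathcal F_d$ restricts the growth near zero of every element of $\mathcal T$.

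**Lemma 10.** *Assume $\tau\in\mathcal I$ and $\theta\le1$. Let $R\in\mathcal F_d$ satisfy $R(0)=e_0$ and $\|R\|_E\lesssim\epsilon$. If $\Phi\in\mathcal T$ satisfies*

$$\|\Phi_{00}\|_E\lesssim1,\qquad\|\operatorname{tr}G\|_E\lesssim1,\qquad\|\Phi\|_E\lesssim\sqrt n,$$

*then*

$$|\Phi_{00}(\tau)|\lesssim Z^2,\qquad|\Phi_{0a}(\tau)|\lesssim\sqrt n\,Z\quad(a\ge1),\qquad\|G(\tau)\|\lesssim\theta n .$$

*Proof.* The first bound is (9). We can write $\Phi=FDF^T$, with $D$ constant and the columns of $F$ in $\mathcal F_d$. By Lemma 9 and the Cauchy–Binet formula, every $2\times2$ minor of $\Phi$ has degree at most $2d$. By (9), these minors and their second derivatives are $\lesssim nZ^2$ in modulus on $\mathcal I$. The same holds for

$$\Delta=(\operatorname{tr}G)^2-\|G\|_F^2,$$

which is twice the sum of the principal $2\times2$ minors of $G$. We now bound the three terms in the Taylor expansion of $G(\tau)$.

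*The remainder.* Since $\|\operatorname{tr}G\|_{\mathcal I}\lesssim Z^2$, the bound on $\Delta$ gives $\|G\|_{\mathcal I}\lesssim Z^2+\sqrt nZ$. By Markov's inequality for derivatives, and since $\tau\le1$,

$$\tau^2\|G''\|_{\mathcal I}\lesssim(\tau Z)^2+\sqrt n\,\tau Z\lesssim\theta n.\tag{11}$$

*The constant term.* For $a,b\ge1$, consider

$$R_0^2\Phi_{ab}-R_0R_a\Phi_{0b}-R_0R_b\Phi_{0a}+R_aR_b\Phi_{00}.$$

For $\Phi=ff^T$ this equals $(R_0f_a-R_af_0)(R_0f_b-R_bf_0)$. By Lemma 9 and linearity, it has degree at most $2d$ for every $\Phi\in\mathcal T$. Its norm on $E$ is $\lesssim\epsilon^2\sqrt n$, and its value at zero is $\Phi_{ab}(0)$. Hence

$$\|G(0)\|\lesssim\sqrt n(\epsilon Z)^2\le\theta^2n.\tag{12}$$

*The linear term.* Consider

$$Q=R_0^2\operatorname{tr}G-\Phi_{00}\sum_{a\ge1}R_a^2 .$$

For $\Phi=ff^T$ this equals $\sum_{a\ge1}(R_0f_a-R_af_0)(R_0f_a+R_af_0)$, so $\deg Q\le3d$ in general. We have $\|Q\|_E\lesssim\epsilon^2$ and

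$$Q'(0)=\operatorname{tr}G'(0)+2R_0'(0)\operatorname{tr}G(0).$$

Applying (9) to $Q$ and $R_0$, and using (12), we find

$$\tau|\operatorname{tr}G'(0)|\lesssim(\tau Z)(\epsilon Z)^2+(\epsilon\tau Z)\theta^2n\lesssim\theta^3n.\tag{13}$$

To pass from the trace to the whole matrix, use

$$\tfrac12\Delta''=(\operatorname{tr}G')^2-\|G'\|_F^2+\operatorname{tr}G\operatorname{tr}G''-\operatorname{tr}(GG'').$$

Evaluating at zero and applying (11)–(13) gives

$$\tau^2\|G'(0)\|_F^2\lesssim\theta^6n^2+n(\tau Z)^2+\theta^3n^2\lesssim\theta^2n^2 .$$

Taylor's formula now yields $\|G(\tau)\|\lesssim\theta n$. Finally, the bound on the minor $\Phi_{00}\Phi_{aa}-\Phi_{0a}^2$ gives $\Phi_{0a}(\tau)^2\lesssim nZ^2$. ∎

**4.3. The random systems.** Let $m=2d+1$, and choose $\lambda_1,\dots,\lambda_m\in E$ to maximize the modulus of their Vandermonde determinant. Their Lagrange polynomials are bounded by one on $E$, so

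$$\|p\|_E\le m\max_i\|p(\lambda_i)\|\qquad(\deg p\le2d).\tag{14}$$

Put $N=n/m$ and $\omega=c_0m^{-3}$, where $c_0$ is a small absolute constant. Let $\zeta$ be standard Gaussian in $\mathbb R^m$, and let $\zeta'$ be an independent standard Gaussian on the hyperplane $\sum_i\zeta_i'=0$. Set

$$w_i=N(1+\omega\zeta_i),\qquad\nu_i=N(1+\omega\zeta_i').$$

In constructing the systems, replace all these numbers by $N$ if any lies outside $[N/2,2N]$.

Choose integers $n_i$ with $|n_i-\nu_i|\le2$. The matrix $\Lambda$ has blocks $\lambda_iI_{n_i}$, and the part of $\xi_0$ in block $i$ has squared norm $w_i$. There are two kinds of system.

- In a *plain* system, $\sum_in_i=n$. Its spectrum lies in $E$.
- In a *planted* system, $\sum_in_i=n-1$. The last diagonal entry of $\Lambda$ is $\tau$, and the last entry of $\xi_0$ is $\gamma_0=\pm8\kappa\epsilon\tau\sqrt n$.

Both kinds are admissible, and both are positive definite if $E\subset(0,1]$.

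Let $W_i$ be the Gram matrix of the parts of $\xi_0,\dots,\xi_d$ in block $i$. Then

$$\langle f,h\rangle=\sum_{i=1}^mf(\lambda_i)^TW_ih(\lambda_i)+f(\tau)^T\gamma\gamma^Th(\tau).\tag{15}$$

For a plain system $\gamma=0$. For a planted system $\gamma=(\gamma_0,\gamma')$, where $\gamma'\sim\mathcal N(0,I_d)$ is independent of the $W_i$.

We compare $W_i$ with the Gaussian matrix

$$\widehat W_i=\operatorname{diag}(w_i,\nu_i,\dots,\nu_i)+\sqrt N X_i,$$

in which $w_i$ and $\nu_i$ have their original Gaussian values. The symmetric matrices $X_i$ have independent entries on and above the diagonal, independent also of $\zeta,\zeta'$. The $(0,0)$ entry is zero, the other diagonal entries are $\mathcal N(0,2)$, and the off-diagonal entries are $\mathcal N(0,1)$. The next lemma is a crude variant of the Gaussian approximation of Wishart matrices (Bubeck et al., 2016).

**Lemma 11.** *If $c_0$ is small and $C$ is large, then for both kinds of system the laws of $(W_i)_i$ and $(\widehat W_i)_i$ are within $0.01$ in total variation. With probability at least $0.99$, $W_i\succeq\frac N2I$ for all $i$.*

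*Proof.* The replacement step has probability $O(m\omega)$. Each entry of $W_i/N-I$ has second moment $O(\omega^2+1/N)$, so

$$\mathbb E\|W_i/N-I\|_F=O\bigl(d(\omega+N^{-1/2})\bigr).\tag{16}$$

Markov's inequality and a union bound give the last claim.

Condition on $\zeta,\zeta'$, and reveal the rows $j=1,\dots,d$ of the lower triangle of $W_i$ in order. Given the leading block $B$ of order $j$, the off-diagonal part $y$ of row $j$ has law $\mathcal N(0,B)$. Given $y$ as well, the diagonal entry has the law of $y^TB^{-1}y+\chi^2_{n_i-j}$. For $\widehat W_i$, the corresponding laws are $\mathcal N(0,NI)$ and $\mathcal N(\nu_i,2N)$.

We use the standard estimates

$$d_{\rm TV}\bigl(\mathcal N(0,B),\mathcal N(0,NI)\bigr)=O(\|B/N-I\|_F),$$

$$d_{\rm TV}\bigl(\chi^2_\nu,\mathcal N(\nu,2\nu)\bigr)=O(\nu^{-1/2}),\qquad d_{\rm TV}\bigl(\mathcal N(a,v),\mathcal N(a',v)\bigr)\le\frac{|a-a'|}{\sqrt v}.$$

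By (16) and $\mathbb E\,y^TB^{-1}y=j$, the expected distance between the conditional laws of one row is $O(d(\omega+N^{-1/2}))$. Coupling the $md$ rows in succession gives total distance $O(m^3(\omega+N^{-1/2}))$, which is at most $0.01$. ∎

We also need a standard fact about adaptive Gaussian measurements.

**Lemma 12.** *Suppose a randomized procedure observes finitely many numbers $a_j^Ty$, choosing each $a_j$ from the earlier observations. Fix a vector $\bar y$. Let $\mathcal H$ be an event determined by the run, on which the projection of $\bar y$ onto $\operatorname{span}\{a_j\}$ has norm at most $\beta$. Then the probabilities of $\mathcal H$ under $y\sim\mathcal N(0,I)$ and $y\sim\mathcal N(\bar y,I)$ differ by at most $\beta/2$.*

*Proof.* By Gram–Schmidt we may take the $a_j$ orthonormal. Halt the procedure just before any observation that would make $\sum_j(a_j^T\bar y)^2$ exceed $\beta^2$. This does not affect runs in $\mathcal H$. Given the past, observation $j$ has law $\mathcal N(0,1)$ or $\mathcal N(a_j^T\bar y,1)$. The Kullback–Leibler divergence between the two laws of the halted run is therefore at most $\beta^2/2$, and Pinsker's inequality completes the proof. ∎

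**4.4. Proof of Theorem 7.** Take a $\delta$-reliable solver that realizes $k_\delta$, and the strategy given by Lemma 8. For fixed $\gamma$, let $P_\gamma$ be the law of its run when the form is (15) with $\widehat W_i$ in place of $W_i$. If these data make a step of the simulation undefined, the strategy chooses zero thereafter and does not stop.

*Step 1: the residual polynomial is small.* Let $\mathcal A$ be the event that the strategy stops and

$$\max_i\|R(\lambda_i)\|\le2\sqrt m\,\kappa\epsilon .$$

On a plain system, with probability at least $0.75-0.1-0.01$, the solver stops, its answer is accurate, and all $W_i\succeq\frac N2I$. In that case (10) gives

$$\tfrac N2\|R(\lambda_i)\|^2\le\|b-Ax\|^2\le\epsilon^2\|x_\star\|^2\le2n\kappa^2\epsilon^2,$$

so $\mathcal A$ occurs. By Lemma 11, $P_0(\mathcal A)\ge0.63$.

On $\mathcal A$ we have $\|R\|_E\lesssim\epsilon$ by (14). Since $R_0(0)=1$, (9) gives

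$$1\lesssim\epsilon Z.\tag{17}$$

This proves the term $1/\epsilon$ in (7).

It remains to exclude the following two cases, where $C_1$ is a large absolute constant.

- Case (a): $\theta\le M^{-C_1}$. Here we call $\gamma'$ *small* if $\|\gamma'\|^2\le100d$.
- Case (b): $\delta=0$ and $\epsilon\tau Z\le M^{-C_1}$. Here we call $\gamma'$ *small* if $\|\gamma'\|\le n^{-1/2}Z^{-2}$.

In both cases, (17) gives $\tau\lesssim\epsilon\tau Z\le M^{-C_1}$, so $\tau\in\mathcal I$. On $\mathcal A$, (9) gives $|R_0(\tau)-1|\lesssim\epsilon\tau Z$, so $R_0(\tau)\ge1/2$.

*Step 2: one sign of $\gamma_0$ makes the answer wrong.* For a planted system, the last entry of $U^T(x_\star-x)=\Lambda^{-1}[R]$ is $R(\tau)^T\gamma/\tau$. On the other hand, since $\epsilon\le1/4$,

$$\epsilon\|x_\star\|\le\epsilon\kappa\sqrt{2n}+\frac{\epsilon|\gamma_0|}\tau<\frac{|\gamma_0|}{2\tau}.$$

The solver therefore fails on the event

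$$\mathcal A_\gamma=\mathcal A\cap\{|R(\tau)^T\gamma|\ge|\gamma_0|/2\}.$$

Fix $\gamma'$, and let $\gamma^+$ and $\gamma^-$ correspond to the two signs of $\gamma_0$. On $\mathcal A$ we have $R(\tau)^T(\gamma^+-\gamma^-)\ge|\gamma_0|$. Hence

$$\mathcal A=\mathcal A_{\gamma^+}\cup\mathcal A_{\gamma^-}.\tag{18}$$

*Step 3: the planted eigenvalue is not detected.* The matrices $\widehat W_i-NI$ are linear functions of one standard Gaussian vector $y$. For symmetric matrix polynomials $\Phi$ of degree at most $2d$, define the linear map $J$ by

$$\sum_i\operatorname{tr}\bigl(\Phi(\lambda_i)(\widehat W_i-NI)\bigr)=y^TJ\Phi .$$

Let $\bar t$ be the mean of the numbers $\operatorname{tr}G(\lambda_i)$. Computing the variance of the left side gives

$$\begin{aligned}\|J\Phi\|^2={}&\omega^2N^2\sum_i\Bigl(\Phi_{00}(\lambda_i)^2+(\operatorname{tr}G(\lambda_i)-\bar t)^2\Bigr)\\&+N\sum_i\Bigl(4\sum_{a\ge1}\Phi_{0a}(\lambda_i)^2+2\|G(\lambda_i)\|_F^2\Bigr).\end{aligned}\tag{19}$$

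Since there are $2d+1$ nodes, $J$ is injective. Thus there is a vector $\bar y$, depending on $\gamma$ but not on the run, with $\gamma^T\Phi(\tau)\gamma=\bar y^TJ\Phi$ for all $\Phi$. By (15), $P_\gamma$ arises from $P_0$ by giving $y$ the mean $\bar y$. All measurement directions used in a run lie in $J\mathcal T$.

We claim that if $\gamma'$ is small, then on $\mathcal A$,

$$|\gamma^T\Phi(\tau)\gamma|\le0.01\,\|J\Phi\|\qquad\text{for all }\Phi\in\mathcal T.\tag{20}$$

Scale so that $\|J\Phi\|=n$. By (19) and (14),

$$\|\Phi_{00}\|_E\lesssim1,\qquad\|\operatorname{tr}G-\bar t\|_E\lesssim1,\qquad\|\Phi\|_E\lesssim\sqrt n,\qquad|\bar t|\lesssim\sqrt n .$$

In case (a), apply Lemma 10 to $\Phi-\bar te_1e_1^T\in\mathcal T$. Since $|\gamma_0|Z\lesssim\theta\sqrt n$ and $\|\gamma'\|\lesssim1$,

$$|\gamma^T\Phi(\tau)\gamma|\lesssim\gamma_0^2Z^2+|\gamma_0|\sqrt nZ+\theta n+\sqrt n\lesssim\theta n+\sqrt n .$$

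In case (b), (9) gives $|\Phi_{00}(\tau)|\lesssim Z^2$ and $\|\Phi(\tau)\|\lesssim\sqrt nZ^2$, so

$$|\gamma^T\Phi(\tau)\gamma|\lesssim(\epsilon\tau Z)^2n+\sqrt n .$$

The exponents hidden in these estimates do not depend on $C_1$ or $C$. Taking both constants large proves (20).

*Step 4: conclusion.* Fix a small $\gamma'$. By (20), Lemma 12, and (18),

$$P_{\gamma^+}(\mathcal A_{\gamma^+})+P_{\gamma^-}(\mathcal A_{\gamma^-})\ge P_0(\mathcal A)-0.01\ge0.62 .$$

By Lemma 11, the failure probabilities on the two planted systems, conditional on $\gamma'$, sum to at least $0.6$. Averaging over $\gamma'$ and using reliability gives

$$2\delta\ge0.6\Pr\{\gamma'\text{ is small}\}.$$

In case (a) this probability is at least $0.99$, which contradicts $\delta\le1/10$. In case (b) it is positive, which contradicts $\delta=0$. Excluding (a) completes the proof of (7), and excluding (b) proves (8). ∎

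## 5. The value of $\lambda_{\rm est}$

*Proof of Theorem 1.* For $\delta=0$, run MINRES from zero until the residual norm is at most $\epsilon\lambda_{\rm est}\psi$. This solver never fails, and by (3) it attains $Y=1/(\epsilon\lambda_{\rm est})$.

For $\delta>0$, the median equals

$$\min\bigl\{\max\{1/\epsilon,\sqrt n/\lambda_{\rm est}\},\ n^{1/4}/\epsilon\bigr\}.$$

Corollary 4 attains the first term, and Theorem 5 or Proposition 6 attains the second. The choice among them depends only on $n$, $\epsilon$, and $\lambda_{\rm est}$.

In both cases $k_\delta=O(\ln Y)=O(n^c)$. If $c<1/C$ and $n$ is large, Theorem 7 applies with $k=k_\delta$, and $\ln M=O(\ln\ln Y)$. Since $\epsilon\le n^{-1/2}$, we have $1/(\epsilon\lambda_{\rm est})\ge\sqrt n/\lambda_{\rm est}$, so the right side of (7) is the median. Taking logarithms in (7) or (8) gives the lower bound in (1). ∎

Table 1 lists the regimes. In the first, improving $\lambda_{\rm est}$ does not change the leading term of the cost. In the third, $\lambda_{\rm est}$ might as well be discarded.

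**Table 1.** *The reduction factor $Y$ needed to certify relative error $\epsilon$, under the assumptions of Theorem 1.*

| Failure probability | Range of $\lambda_{\rm est}$ | $Y$ | Attained by |
|---|---|---|---|
| $\delta>0$ | $\lambda_{\rm est}\ge\epsilon\sqrt n$ | $1/\epsilon$ | Corollary 4 |
| $\delta>0$ | $\epsilon n^{1/4}\le\lambda_{\rm est}\le\epsilon\sqrt n$ | $\sqrt n/\lambda_{\rm est}$ | Corollary 4 |
| $\delta>0$ | $0\le\lambda_{\rm est}\le\epsilon n^{1/4}$ | $n^{1/4}/\epsilon$ | Theorem 5, Proposition 6 |
| $\delta=0$ | $\lambda_{\rm est}\ge\exp(-n^c)$ | $1/(\epsilon\lambda_{\rm est})$ | residual test |

The exponent in the assumption $\epsilon\le n^{-1/2}$ cannot be relaxed. Let $\epsilon=n^{-a}$ with $0<a<1/2$ and $\lambda_{\rm est}\ge n^{-1/4}$. Then (7) and the residual test show that the optimal factor is $1/(\epsilon\lambda_{\rm est})$ even for $\delta>0$. For $\lambda_{\rm est}=1/\kappa$ this is smaller than the median by a power of $n$.

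## 6. Previous bounds

The quadrature bounds of Golub and Meurant (1997), Frommer et al. (2013), and Estrin et al. (2019) are deterministic and use $\lambda_{\rm est}$. Hallman (2020) gives sharp bounds of this kind for CG and LSQR. His optimality concerns what can be deduced from the data of one Krylov process, whereas (8) covers every choice of products. Meurant and Tichý (2019) replace $\lambda_{\rm est}$ by an approximate Ritz value, which gives an estimate without a guarantee. Theorem 3 supplies a test after which a bound built from the computed coefficients does carry one.

The fact that a random vector has a component along every eigenvector underlies the eigenvalue bounds of Dixon (1983), Kuczyński and Woźniakowski (1992), and van Dorsselaer, Hochstenbach, and van der Vorst (2000). It also underlies the condition estimator of Avron, Druinsky, and Toledo (2019). The first step of Theorem 3 uses the same idea. A separate Krylov run of this type must reduce a random vector by a factor of about $\sqrt n$, which leads to $Y=\sqrt n/\epsilon$. Theorem 1 shows that, without an estimate, half of these additional products can be saved to leading order, and no more. The number $t$ in Algorithm 1 is a trace estimate in the manner of Girard (1989), extracted here from the solve itself.

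Lower bounds for solving linear systems were proved by Nemirovsky and Yudin (1983) for deterministic algorithms. For randomized algorithms they were proved by Braverman et al. (2020), Dereziński, Epperly, and Meyer (2026), and Shamir (2026). These results concern matrices whose conditioning is promised in advance, so they do not measure the cost of certification.

For residual accuracy $\epsilon$, Dereziński et al. obtain about $\frac14\sqrt\kappa\ln(1/\epsilon)$ products in the definite case and $\frac14\kappa\ln(1/\epsilon)$ in general. These are below the Krylov upper bounds by factors of two and four. Step 1 of section 4.4 uses only residuals and matrices with spectrum in $E$, and it gives the sharp leading constants.

Simchowitz, El Alaoui, and Recht (2018) show that finding an outlying eigenvector takes logarithmically many products in $n$. Separate lower bounds for solving and for detection yield only the larger of the two costs. Lemma 10 determines how far the two tasks can share products.

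## 7. Concluding remarks

We have found the number of products needed to solve a symmetric system with a guaranteed Euclidean error, up to a doubly logarithmic additive term, under the assumptions of Theorem 1. The result most easily used is Theorem 3. For positive definite $A$ it requires two additional products and a few scalar recurrences.

Several questions remain. We have not determined the optimal count when $\epsilon>n^{-1/2}$ and $\lambda_{\rm est}<n^{-1/4}$, nor its dependence on $\delta$ as $\delta\to0$ with $n$. Proposition 6 uses $E$, and we do not know whether it must. Finally, the analysis assumes exact arithmetic, and we report no numerical experiments. In floating point, (6) can be expected to be useful only when its threshold exceeds the attainable residual.

## REFERENCES

G. Auchmuty (1992), *A posteriori error estimates for linear equations*, Numer. Math., 61, pp. 1–6.

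H. Avron, A. Druinsky, and S. Toledo (2019), *Spectral condition-number estimation of large sparse matrices*, Numer. Linear Algebra Appl., 26; arXiv:1301.1107.

M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth (2020), *The gradient complexity of linear regression*, in Proc. COLT; arXiv:1911.02212.

S. Bubeck, J. Ding, R. Eldan, and M. Z. Rácz (2016), *Testing for high-dimensional geometry in random graphs*, Random Structures Algorithms, 49, pp. 503–532.

S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan (2024), *Query lower bounds for log-concave sampling*, J. ACM, 71.

J. S. Christiansen, B. Simon, and M. Zinchenko (2023), *Asymptotics of Chebyshev polynomials, V. Residual polynomials*, Ramanujan J., 61; arXiv:2008.09669.

M. Dereziński, E. N. Epperly, and R. A. Meyer (2026), *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842.

J. D. Dixon (1983), *Estimating extremal eigenvalues and condition numbers of matrices*, SIAM J. Numer. Anal., 20, pp. 812–814.

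J. L. M. van Dorsselaer, M. E. Hochstenbach, and H. A. van der Vorst (2000), *Computing probabilistic bounds for extreme eigenvalues of symmetric matrices with the Lanczos method*, SIAM J. Matrix Anal. Appl., 22, pp. 837–852.

R. Estrin, D. Orban, and M. Saunders (2019), *Euclidean-norm error bounds for SYMMLQ and CG*, SIAM J. Matrix Anal. Appl., 40, pp. 235–253.

A. Frommer, K. Kahl, Th. Lippert, and H. Rittich (2013), *2-norm error bounds and estimates for Lanczos approximations to linear systems and rational matrix functions*, SIAM J. Matrix Anal. Appl., 34, pp. 1046–1065.

D. A. Girard (1989), *A fast "Monte-Carlo cross-validation" procedure for large least squares problems with noisy data*, Numer. Math., 56, pp. 1–23.

G. H. Golub and G. Meurant (1997), *Matrices, moments and quadrature II; how to compute the norm of the error in iterative methods*, BIT, 37, pp. 687–705.

E. Hallman (2020), *Sharp 2-norm error bounds for LSQR and the conjugate gradient method*, SIAM J. Matrix Anal. Appl., 41, pp. 1183–1207.

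M. R. Hestenes and E. Stiefel (1952), *Methods of conjugate gradients for solving linear systems*, J. Res. Natl. Bur. Stand., 49, pp. 409–436.

T. Kailath (1980), *Linear Systems*, Prentice-Hall, Englewood Cliffs, NJ.

J. Kuczyński and H. Woźniakowski (1992), *Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start*, SIAM J. Matrix Anal. Appl., 13, pp. 1094–1122.

G. Meurant and P. Tichý (2019), *Approximating the extreme Ritz values and upper bounds for the A-norm of the error in CG*, Numer. Algorithms, 82; arXiv:1810.02127.

A. S. Nemirovsky and D. B. Yudin (1983), *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York.

C. C. Paige and M. A. Saunders (1975), *Solution of sparse indefinite systems of linear equations*, SIAM J. Numer. Anal., 12, pp. 617–629.

O. Shamir (2026), *A simple complexity lower bound for solving $Ax=b$*, arXiv:2609.10874.

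M. Simchowitz, A. El Alaoui, and B. Recht (2018), *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, in Proc. 50th ACM Symposium on Theory of Computing.
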